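\documentclass[11pt,a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ston}[1]{\xrightarrow[n\to\infty]{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Spectral norm of filtered heavy-tailed matrices]{An elementary approach to the
spectral norm of heavy-tailed random matrices with linearly dependent rows and columns}
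\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\hat X$ be a $p\times n$ matrix obtained by passing iid regularly varying noise
with tail index $\alpha\in(0,4)$ through a product filter whose coefficients lie in
$\ell^\delta$ for some $\delta<\min\{\alpha,1\}$. We give a short proof that the
spectral norm of $\hat X\hat X^\T$, suitably centered and scaled, has a Fr\'echet limit
as $p,n\to\infty$. For $\alpha\geq2$ we assume mean zero noise and $p=O(n^\beta)$ with
$(2\alpha-4)\beta<4-\alpha$. The proof consists of a union bound and a few moment
estimates. It yields the bounds stated by Pfaffel in 2012 in all cases in which they are
true. For $\alpha\geq2$ his centering can fail, and we determine exactly which
deterministic centerings work.
\end{abstract}
\maketitle

\section{Introduction and main result}

The largest singular value of a heavy-tailed random matrix is typically produced by a
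single large noise variable. For matrices with independent entries this was shown by
Soshnikov \cite{Sos} and Auffinger et al.\ \cite{ABP}. Davis et al.\ \cite{DPS} allowed
the rows to be independent copies of a linear process, and Pfaffel \cite{Pf} added a
second filter which couples the rows. His model is the matrix
$\hat X=(\hat X_{it})\in\R^{p\times n}$ with
\begin{align}\label{model}
 \hat X_{it}=\sum_{j\in\Z}\sum_{k\in\Z}c_j\theta_kZ_{i-k,t-j}.
\end{align}
Here the $Z_{it}$ are independent copies of a real random variable $Z$, the tail
$P(|Z|>x)$ is regularly varying with index $-\alpha$ for some $\alpha\in(0,4)$, and
$(a_n)$ is a normalizing sequence,
\begin{align}\label{tail}
 nP(|Z|>a_nx)\to x^{-\alpha},\qquad x>0.
\end{align}
The coefficients are real and satisfy
\begin{align}\label{summable}
 \sum_j|c_j|^\delta+\sum_k|\theta_k|^\delta<\infty
 \quad\text{for some }0<\delta<\min\{\alpha,1\}.
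\end{align}
Throughout, $p=p_n\to\infty$. For $\alpha<2$ we need nothing else. For $\alpha\geq2$ we
assume that
\begin{align}\label{growth}
 EZ=0\quad\text{and}\quad p=O(n^\beta)\ \text{ for some $\beta>0$ with }
 (2\alpha-4)\beta<4-\alpha.
\end{align}

The main theorem of \cite{Pf} asserts the bounds \eqref{bounds} below for the spectral
norm $\norm{S}_2$ of $S=\hat X\hat X^\T-n\mu_{X,\alpha}HH^\T$. In this expression
$H\in\R^{p\times3p}$ has the entries
$H_{il}=\theta_{p-(l-i)}\1_{\{0\leq l-i\leq2p\}}$, and
\begin{align*}
 \mu_{X,\alpha}=\begin{cases}
 0&\text{if }\alpha<2,\\
 E\big(Z^2\1_{\{|Z|\leq a_{np}\}}\big)\sum_jc_j^2&\text{if $\alpha=2$ and }EZ^2=\infty,\\
 E(Z^2)\sum_jc_j^2&\text{if }EZ^2<\infty.
 \end{cases}
\end{align*}
The argument there imports two results from \cite{DPS}: the approximation of a sample
covariance matrix by its diagonal, and a point process limit for the diagonal entries,
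which rests on large deviations. Exact limits, also for filters that do not factorize,
were later found by Davis, Mikosch and Pfaffel \cite{DMP} and extended in
\cite{DHMX,HM21}, under other growth and summability conditions. These papers describe
more of the spectrum than we do. They, too, work with row sums of squares, large
deviations and point processes.

Our aim is a proof that needs none of these tools. Some care with the statement is
required, because for $\alpha\geq2$ the theorem of \cite{Pf} is not always true as
printed, see Example~\ref{counter}. The fault lies in the centering alone. We therefore
allow an arbitrary deterministic centering and compare it with
\begin{align}\label{Cn}
 C_n=\begin{cases}0&\text{if }\alpha<2,\\
 nE\big(Z^2\1_{\{|Z|\leq a_{np}\}}\big)\big(\sum_jc_j^2\big)\,T&\text{if }\alpha\geq2,
 \end{cases}
 \qquad
 T=\Big(\sum_k\theta_k\theta_{k+i'-i}\Big)_{1\leq i,i'\leq p}.
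\end{align}
Note that $T$ turns into $HH^\T$ when all $\theta_k$ with $|k|>p$ are replaced by zero.

\begin{theorem}\label{main}
Let $\hat X$ satisfy \eqref{model}--\eqref{summable} with $\alpha\in(0,4)$, let
$p\to\infty$, and assume \eqref{growth} if $\alpha\geq2$. Denote by $\Gamma_1$ a
standard exponential random variable.
\begin{enumerate}[(a)]
\item For $S=\hat X\hat X^\T-C_n$ we have
\begin{align}\label{limit}
 a_{np}^{-2}\norm{S}_2\ston{D}\Gamma_1^{-2/\alpha}\sum_k\theta_k^2\sum_jc_j^2.
\end{align}
\item Let $S=\hat X\hat X^\T-M_n$ with deterministic symmetric matrices $M_n$. The
bounds
\begin{align}\label{bounds}
 P\Big(\Gamma_1^{-2/\alpha}\max_k\theta_k^2\sum_jc_j^2>x\Big)
 &\leq\liminf_{n\to\infty}P\big(\norm{S}_2>a_{np}^2x\big)\nonumber\\
 &\leq\limsup_{n\to\infty}P\big(\norm{S}_2>a_{np}^2x\big)\nonumber\\
 &\leq P\Big(\Gamma_1^{-2/\alpha}\max_l|\theta_l|\sum_k|\theta_k|\sum_jc_j^2>x\Big)
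\end{align}
hold for all $x>0$ if and only if
\begin{align}\label{criterion}
 \norm{M_n-C_n}_2=o(a_{np}^2),
\end{align}
and in that case \eqref{limit} holds as well.
\item For $M_n=n\mu_{X,\alpha}HH^\T$, condition \eqref{criterion} always holds if
$\alpha<2$. If $\alpha\geq2$ it holds provided that
\begin{align}
 n\mu_{X,\alpha}\sum_{|k|>p}|\theta_k|&=o(a_{np}^2),\quad\text{and}\label{condA}\\
 nE\big(Z^2\1_{\{|Z|>a_{np}\}}\big)&=o(a_{np}^2)
 \quad\text{in the case $\alpha=2$, $EZ^2<\infty$.}\label{condB}
\end{align}
For $M_n=n\mu_{X,\alpha}T$ the same is true without \eqref{condA}.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item The hypotheses of \cite{Pf} imply ours. For $\alpha\geq2$ they include $EZ=0$ and
$p=O(n^\beta)$, with $\beta<\max\{\frac{4-\alpha}{4\alpha-4},\frac13\}$ if $\alpha<3$
and $\beta<\frac{4-\alpha}{3\alpha-4}$ if $\alpha\geq3$. This gives \eqref{growth},
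since $2\alpha-4<3\alpha-4<4\alpha-4$, and $(2\alpha-4)/3<4-\alpha$ for $\alpha<3$.
Thus part (b) proves the theorem of \cite{Pf} for every model in which it is true. Tail
balance is never used, and for $\alpha<2$ neither the mean nor the growth of $p$ is
restricted.
\item Condition \eqref{condA} is trivial if only finitely many $\theta_k$ are non-zero.
Both \eqref{condA} and \eqref{condB} hold if $p\geq n^\gamma$ for some
$\gamma>\alpha/2-1$, since then $n(1+\mu_{X,\alpha})=o(a_{np}^2)$. If $EZ^2<\infty$,
then $n\mu_{X,\alpha}T$ is the exact mean of $\hat X\hat X^\T$.
\end{enumerate}
\end{remark}

Several ingredients of the proof are known. The separation of large from small entries,
and the observation that the large ones lie in different rows and columns, come from
\cite{Sos,ABP}. Basrak et al.\ \cite{BCHJ} use a block version of this idea for
$m$-dependent entries with $p$ proportional to $n$. Chakrabarty et al.\ \cite{CHR} treat
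symmetric matrices by cutting off the filter and passing to the norm of its coefficient
matrix. Heiny and Mikosch \cite[Section 4.1]{HM17} bound the off-diagonal part of a
sample covariance matrix by its Frobenius norm. The simplification here comes from
truncating the noise before it is filtered, and from not separating the diagonal. One
variance computation then controls all small entries. Moreover, every moment bound is
uniform under shifts of the noise and can simply be summed over the infinite filter.

We use only the following standard facts on regular variation, see Resnick
\cite[Section 0.4]{Res}. One has $a_n=n^{1/\alpha+o(1)}$ and $E|Z|^r<\infty$ for
$0<r<\alpha$, and by Karamata's theorem, as $x\to\infty$,
\begin{align}\label{karamata}
 \frac{E\big(|Z|^r\1_{\{|Z|\leq x\}}\big)}{x^rP(|Z|>x)}\to\frac{\alpha}{r-\alpha}
 \quad(r>\alpha),\qquad
 \frac{E\big(|Z|^r\1_{\{|Z|>x\}}\big)}{x^rP(|Z|>x)}\to\frac{\alpha}{\alpha-r}
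 \quad(0<r<\alpha).
\end{align}

\section{Large entries and tail index below two}

We first determine the contribution of the large noise variables, for any
$\alpha\in(0,4)$. When $\alpha<2$, this is almost the whole proof of part (a).

Write $a=a_{np}$ and $W=\{1,\ldots,p\}\times\{1,\ldots,n\}$, and put $h_u=\theta_kc_j$
for $u=(k,j)\in\Z^2$. By \eqref{summable}, both $\sum_u|h_u|^\delta$ and $\sum_u|h_u|$
are finite. We will often use that $(\sum x_i)^\delta\leq\sum x_i^\delta$ for
$x_i\geq0$. Since $E|Z|^\delta<\infty$, this shows in particular that \eqref{model}
converges absolutely almost surely.

Fix $\eps\in(0,1)$ and split the noise at each site $s\in\Z^2$ into
\begin{align*}
 Y_s=a^{-1}Z_s\1_{\{|Z_s|\leq\eps a\}}\quad\text{and}\quad
 B_s=a^{-1}Z_s\1_{\{|Z_s|>\eps a\}}.
\end{align*}
In terms of the shifted $p\times n$ matrices $\bY_u=(Y_{w-u})_{w\in W}$ and
$\bB_u=(B_{w-u})_{w\in W}$ the model reads
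\begin{align*}
 a^{-1}\hat X=\hat Y+\hat B,\qquad\hat Y=\sum_uh_u\bY_u,\qquad\hat B=\sum_uh_u\bB_u.
\end{align*}
Let $Y$ and $B$ denote generic copies of $Y_s$ and $B_s$. All $O$-terms refer to
$n\to\infty$ with $\eps$ fixed. By \eqref{tail} and \eqref{karamata},
\begin{align}
 npE|Y|^r&\to\frac{\alpha}{r-\alpha}\,\eps^{r-\alpha}\quad\text{for }r>\alpha,
 \label{momY}\\
 npE|B|^r&=O(1)\quad\text{for }0<r<\alpha,\qquad npP(B\neq0)=O(1).\label{momB}
\end{align}

We call random variables $\xi_{n,\eps}$ \emph{negligible} if
$\lim_{\eps\downarrow0}\limsup_{n\to\infty}P(|\xi_{n,\eps}|>\eta)=0$ for every $\eta>0$,
and matrices negligible if their spectral norms are. This property is preserved under
finite sums and products, and under multiplication by a tight sequence that does not
depend on $\eps$. A negligible sequence that does not depend on $\eps$ tends to zero in
probability.

Set $\kappa=(\sum_k\theta_k^2\sum_jc_j^2)^{1/2}$ and $V_n=a^{-1}\max_{s\in W}|Z_s|$. By
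\eqref{tail}, for $x>0$,
\begin{align}\label{frechet}
 P(V_n^2\leq x)=\big(1-P(|Z|>a\sqrt x)\big)^{np}\to e^{-x^{-\alpha/2}}
 =P\big(\Gamma_1^{-2/\alpha}\leq x\big).
\end{align}

\begin{lemma}\label{large}
Under the assumptions of Theorem~\ref{main}, $\norm{\hat B}_2-\kappa V_n$ is negligible.
\end{lemma}

\begin{proof}
Let $m=\lfloor\min\{n,p\}^{1/2}\rfloor$, $Q=\{-m,\ldots,m\}^2$ and
$\hat B^{(m)}=\sum_{u\in Q}h_u\bB_u$. The spectral norm of a matrix is at most the sum
of the absolute values of its entries, so \eqref{momB} gives
\begin{align}\label{cutoff}
 E\norm{\hat B-\hat B^{(m)}}_2^\delta\leq npE|B|^\delta\sum_{u\notin Q}|h_u|^\delta\to0.
\end{align}
Call a site $s$ \emph{large} if $B_s\neq0$. The matrix $\hat B^{(m)}$ is obtained by
placing the block $B_s(h_u)_{u\in Q}$ on the square $s+Q$ for each large site $s$, adding
these blocks, and restricting to $W$.

At most $4m(n+p)$ squares $s+Q$ meet $W$ without being contained in it. Among the squares
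contained in $W$, at most $np(4m+1)(n+p)$ pairs of distinct squares have a row index or a
column index in common. The probability that a square of the first kind has a large
center, or that a pair of the second kind has two large centers, is therefore at most
\begin{align*}
 4m(n+p)P(B\neq0)+np(4m+1)(n+p)P(B\neq0)^2=O\Big(\frac mp+\frac mn\Big)\to0.
\end{align*}
Outside this event, $\hat B^{(m)}$ consists of one complete block for each large site in
$W$, and the blocks occupy disjoint sets of rows and of columns. Its norm is then the
largest norm of a block. Since $(h_u)_{u\in Q}$ is the outer product of two vectors,
\begin{align*}
 \norm{\hat B^{(m)}}_2=\kappa_m\max_{s\in W}|B_s|,\qquad\text{where }
 \kappa_m=\Big(\sum_{|k|\leq m}\theta_k^2\sum_{|j|\leq m}c_j^2\Big)^{1/2}\to\kappa.
\end{align*}
Finally, $\max_{s\in W}|B_s|$ differs by at most $\eps$ from $V_n$, which is tight by
\eqref{frechet}. Together with \eqref{cutoff} this proves the lemma.
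\end{proof}

It remains to show that the small noise variables contribute only the centering.

\begin{proposition}\label{approx}
Under the assumptions of Theorem~\ref{main}, the matrix
\[
 R=a^{-2}(\hat X\hat X^\T-C_n)-\hat B\hat B^\T
\]
is negligible.
\end{proposition}

This implies part (a). Indeed, $\norm{\hat B\hat B^\T}_2=\norm{\hat B}_2^2$, so the
proposition and Lemma~\ref{large} show that
\begin{align*}
 a^{-2}\norm{\hat X\hat X^\T-C_n}_2-\kappa^2V_n^2
\end{align*}
is negligible. As it does not depend on $\eps$, it tends to zero in probability, and
\eqref{limit} follows from \eqref{frechet}.

\begin{proof}[Proof of Proposition~\ref{approx} for $\alpha<2$]
The spectral norm is dominated by the Frobenius norm $\norm{\cdot}_F$. Hence
\begin{align*}
 E\norm{\hat Y}_2\leq\sum_u|h_u|\,E\norm{\bY_u}_F\leq(npEY^2)^{1/2}\sum_u|h_u|,
\end{align*}
and $\hat Y$ is negligible by \eqref{momY} with $r=2$. Since $C_n=0$, we have
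$\norm{R}_2\leq\norm{\hat Y}_2^2+2\norm{\hat Y}_2\norm{\hat B}_2$, which is negligible by
Lemma~\ref{large}.
\end{proof}

\section{Proof of the theorem}

We now prove Proposition~\ref{approx} in the remaining range, which completes part (a),
and then turn to the centering.

\begin{proof}[Proof of Proposition~\ref{approx} for $\alpha\geq2$]
Put $\nu=EY$, $\sigma^2=EY^2$ and $G=n\sigma^2(\sum_jc_j^2)T$. Then
\[
 R=(\hat Y\hat Y^\T-G)+(\hat Y\hat B^\T+\hat B\hat Y^\T)+(G-a^{-2}C_n),
\]
and we show in steps (i)--(iii) that each bracket is negligible. We will use that
\begin{align}\label{small}
 np\nu^2\to0\quad\text{and}\quad np^2\sigma^4\to0.
\end{align}
The first relation holds because $EZ=0$ gives $|\nu|=|EB|=O(1/(np))$, by \eqref{momB}.
For the second, $|Y|\leq1$ gives $\sigma^2\leq a^{-r}E|Z|^r$ for every $r\in(0,2)$. Thus
$\sigma^2\leq(np)^{-2/\alpha+o(1)}$, and by \eqref{growth}
\[
 np^2\sigma^4\leq n^{-1}(np)^{2-4/\alpha+o(1)}
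 \leq n^{(\alpha-4+(2\alpha-4)\beta)/\alpha+o(1)}\to0.
\]

\noindent(i). Fix $u=(k,j)$ and $v=(k',j')$. The $(i,i')$ entry of $\bY_u\bY_v^\T$ is
\begin{align}\label{entry}
 \sum_{t=1}^nY_{i-k,t-j}\,Y_{i'-k',t-j'}.
\end{align}
Let $J_{uv}$ be the $p\times p$ matrix whose $(i,i')$ entry is one if $i-k=i'-k'$ and
$j=j'$, and zero otherwise. It contains at most $p$ ones. At these positions
\eqref{entry} is a sum of $n$ independent copies of $Y^2$, with mean $n\sigma^2$ and
variance at most $nEY^4$. At all other positions each summand is a product of two
independent copies of $Y$. It shares a factor with at most two other summands and is
independent of the rest, so \eqref{entry} has mean $n\nu^2$ and variance at most
$3n\sigma^4$. Consequently
\begin{align*}
 E\norm{\bY_u\bY_v^\T-n\sigma^2J_{uv}}_F^2\leq npEY^4+3np^2\sigma^4+(np\nu^2)^2
\end{align*}
for all $u$ and $v$. Since $\sum_{u,v}h_uh_vJ_{uv}=(\sum_jc_j^2)T$, the triangle
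inequality, \eqref{momY} and \eqref{small} yield
\begin{align*}
 \limsup_{n\to\infty}E\norm{\hat Y\hat Y^\T-G}_2
 \leq\Big(\sum_u|h_u|\Big)^2\Big(\frac{\alpha}{4-\alpha}\,\eps^{4-\alpha}\Big)^{1/2}.
\end{align*}
The right-hand side tends to zero with $\eps$, because $\alpha<4$.

\medskip
\noindent(ii). Fix $u$ and $v$ again. With $y_t$ the $t$-th column of $\bY_u$ and $e_i$
the $i$-th unit vector of $\R^p$,
\begin{align*}
 \bY_u\bB_v^\T=\sum_{(i,t)\in W}B_{(i,t)-v}\,y_te_i^\T.
\end{align*}
A summand has norm $|B_s|\norm{y_t}_2$, where $s=(i,t)-v$. Since $B_sY_s=0$, this number
does not change if we delete the coordinate $Y_s$ from $y_t$, should it occur there. The
remaining coordinates are independent of $B_s$, so Jensen's inequality gives
$E(|B_s|\norm{y_t}_2)^\delta\leq E|B|^\delta(p\sigma^2)^{\delta/2}$. Summing over
$(i,t)$, $u$ and $v$, we obtain from \eqref{momB} and \eqref{small} that
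\begin{align*}
 E\norm{\hat Y\hat B^\T}_2^\delta
 \leq\Big(\sum_u|h_u|^\delta\Big)^2\,npE|B|^\delta\,(p\sigma^2)^{\delta/2}\to0.
\end{align*}
The transpose $\hat B\hat Y^\T$ has the same norm.

\medskip
\noindent(iii). The spectral norm of a symmetric matrix is at most its largest absolute
row sum, so $\norm{T}_2\leq(\sum_k|\theta_k|)^2$. The matrix $a^{-2}C_n-G$ is
$(\sum_jc_j^2)T$ times
\[
 na^{-2}E\big(Z^2\1_{\{\eps a<|Z|\leq a\}}\big)\leq nP(B\neq0)=O(1/p),
\]
and hence tends to zero in norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
If \eqref{criterion} holds, then \eqref{limit} carries over from part (a). It implies
\eqref{bounds}, because the limit law has no atom in $(0,\infty)$ and
\[
 \max_k\theta_k^2\leq\sum_k\theta_k^2\leq\max_l|\theta_l|\sum_k|\theta_k|.
\]

For the converse put $\Delta_n=a^{-2}(C_n-M_n)$, so that
$a^{-2}S=\Delta_n+\hat B\hat B^\T+R$. Choose a deterministic unit vector $z\in\R^p$ with
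$|z^\T\Delta_nz|=\norm{\Delta_n}_2$. Then
\[
 a^{-2}\norm{S}_2\geq\norm{\Delta_n}_2-\norm{\hat B^\T z}_2^2-\norm{R}_2.
\]
H\"older's inequality gives $\sum_i|z_i|^\delta\leq p^{1-\delta/2}$, so by \eqref{momB}
\[
 E\norm{\hat B^\T z}_2^\delta\leq nE|B|^\delta\sum_u|h_u|^\delta\sum_i|z_i|^\delta
 =O(p^{-\delta/2}).
\]
With Proposition~\ref{approx} it follows that
\begin{align}\label{lower}
 P\big(a^{-2}\norm{S}_2>\norm{\Delta_n}_2-x\big)\to1\quad\text{for every }x>0.
\end{align}
If \eqref{criterion} fails, then $\norm{\Delta_n}_2\geq2x$ for some $x>0$ and infinitely
many $n$. For this $x$ the $\limsup$ in \eqref{bounds} equals one, whereas the upper
bound in \eqref{bounds} is less than one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
For $\alpha<2$ all the centerings vanish, so let $\alpha\geq2$. If $EZ^2=\infty$, then
$n\mu_{X,\alpha}T=C_n$. Otherwise
\begin{align}\label{difference}
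 n\mu_{X,\alpha}T-C_n=nE\big(Z^2\1_{\{|Z|>a\}}\big)\Big(\sum_jc_j^2\Big)T.
\end{align}
The norm of this matrix is $O(a^2/p)$ for $\alpha>2$ by \eqref{karamata}, and $o(a^2)$
for $\alpha=2$ by \eqref{condB}. This settles $M_n=n\mu_{X,\alpha}T$. Next, the $(i,i')$
entry of $T-HH^\T$ is the sum of $\theta_k\theta_{k'}$ over all $k,k'$ with $k'-k=i'-i$
and $\max\{|k|,|k'|\}>p$. Taking row sums gives
\[
 \norm{T-HH^\T}_2\leq2\sum_k|\theta_k|\sum_{|k|>p}|\theta_k|,
\]
so under \eqref{condA} we may replace $T$ by $HH^\T$.
\end{proof}

Neither \eqref{condA} nor \eqref{condB} can simply be omitted.

\begin{example}\label{counter}
In both models below $Z$ is symmetric, $c_j=\1_{\{j=0\}}$ and
$M_n=n\mu_{X,\alpha}HH^\T$, and all hypotheses of \cite[Theorem 1]{Pf} are satisfied. We
show that $\norm{\Delta_n}_2\to\infty$. By \eqref{lower}, $a^{-2}\norm{S}_2$ then tends
to infinity in probability, and the upper bound in \eqref{bounds} fails for every $x>0$.
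\begin{enumerate}[(i)]
\item Let $P(|Z|>x)=x^{-3}$ for $x\geq1$, let $\theta_k=k^{-2}$ for $k\geq1$ and
$\theta_k=0$ otherwise, and let $p=\lfloor n^{1/12}\rfloor$. Here $\alpha=3$,
$\mu_{X,\alpha}=3$ and $a^2\sim n^{13/18}$, and one can take $\delta=2/3$ and
$\beta=1/12$. The matrix \eqref{difference} has norm $o(a^2)$. However, the diagonal
entries of $n\mu_{X,\alpha}(T-HH^\T)$ equal $3n\sum_{k>p}k^{-4}\sim n^{3/4}$, and
$3/4>13/18$.
\item Let $P(|Z|>x)=(x\log x)^{-2}$ for $x\geq e$, let $\theta_k=\1_{\{k=0\}}$, and let
$p\sim(\log n)^{1/2}$. Here $\alpha=2$, $EZ^2<\infty$ and $HH^\T=T=I_p$. We have
$np\sim(a\log a)^2$ and
\[
 E\big(Z^2\1_{\{|Z|>a\}}\big)\geq\int_a^\infty2xP(|Z|>x)\,dx=\frac{2}{\log a}.
\]
Hence \eqref{difference} gives
$\norm{\Delta_n}_2\geq2n/(a^2\log a)\sim(\log n)/p\to\infty$.
\end{enumerate}
\end{example}

\end{document}
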